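\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\hr}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}

\title{Dual dynamic programming with quadratic cuts for convex multistage
stochastic programs with nonconvex stage costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

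\begin{abstract}
Stochastic Dual Dynamic Programming (SDDP) and its variant with quadratic cuts
require the cost of every stage to be convex. We introduce a method, DACT
(Dynamic Approximation for a Convex Total cost), which only requires convexity
of the expected total cost. DACT keeps the original state variables and solves
only convex subproblems, although the stage costs and the recourse functions
may be nonconvex. We prove that its lower bounds are valid, that it converges
almost surely, and we bound its complexity. We assume finitely supported and
interstage independent noise, compact convex constraints, a strengthened form
of relatively complete recourse, and stage costs that are sums of a smooth
function and a convex function. For costs with Lipschitz gradients, convexity
is needed only on the feasible policies.

We also show that these problems cannot in general be reduced to the usual
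setting by rewriting the objective with convex stage costs in the same decision
variables. A strongly convex two-stage program with two state variables may
have no such formulation. For deterministic strongly convex problems with $T$
stages, $n\ge4$ variables per stage and no coupling constraints, a formulation
with an enlarged affine state exists, and its worst-case state dimension is of
exact order $n\min\{\kappa,T\}$. Here $\kappa$ is the ratio of the smoothness
constant of the terms coupling consecutive stages to the strong convexity
constant of the total cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with multistage stochastic programs (MSPs)
\begin{equation}\label{pb}
\phi_*:=\min\Big\{\phi(\bx):=\E\sum_{t=1}^T(f_t+h_t)(x_t,x_{t-1},\xi_t)\;:\;
x_t\in X_t(x_{t-1},\xi_t),\ t=1,\ldots,T\Big\},
\end{equation}
where $x_0$ is given and the decision $x_t\in\R^n$ is a function of
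$\xi_1,\ldots,\xi_t$. The constraints and the functions $h_t$ are convex, and
$h_t=0$ is allowed. The functions $f_t$ need not be convex. We assume instead
that
\[
\cF(\bx):=\E\sum_{t=1}^T f_t(x_t,x_{t-1},\xi_t)
\]
is a convex function of the policy $\bx$.

The standard decomposition methods for MSPs are Nested Decomposition
\cite{birge} and SDDP \cite{pereira}. They approximate each recourse function
from below by affine cuts. Their convergence proofs \cite{glp,guigues16} and
complexity bounds \cite{lan,leclere} rely on the convexity of every stage.
Guigues and Washington \cite{gw} proposed quadratic cuts, which give the method
QCC for static problems and the method DASC for MSPs whose stage costs are all
strongly convex. Dimension-free bounds for variants of dual dynamic programming
were obtained in \cite{bg,bglm}. There are also methods for general nonconvex
MSPs \cite{sldp,zs}. They use nonconvex cuts and solve nonconvex subproblems to
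global optimality.

A convex MSP need not have convex stages. In optimal execution with transient
price impact \cite{alfonsi}, a trade $y_t$ costs $y_t(I_{t-1}+y_t/2)$, where
$I_t=\alpha(I_{t-1}+y_t)$, $I_0=0$, and $0<\alpha<1$. This stage cost is
indefinite, while the total cost $\frac12\sum_{s,t}\alpha^{|s-t|}y_sy_t$ is
convex. In stochastic control with indefinite weights \cite{clz}, convexity may
appear only after taking the expectation.

The analysis of QCC in \cite{gw} moves a quadratic function from one term of
the objective to the other. The analogous operation for an MSP replaces $f_t$
by
\begin{equation}\label{transfer}
f_t(x_t,x_{t-1},\xi_t)-\varphi_t(x_{t-1},\xi_t)
+\E_{\xi_{t+1}}\varphi_{t+1}(x_t,\xi_{t+1}),\qquad \varphi_1=\varphi_{T+1}=0.
\end{equation}
We call this a \emph{transfer}. It leaves $\cF$ unchanged, and the $\varphi_t$
play the role of the storage functions of Willems \cite{willems}. For
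deterministic strongly convex quadratic problems, a quadratic transfer makes
every stage convex \cite{agler,verschueren}. Griewank and Toint \cite{gt}
studied the local version of this property for smooth functions. Two questions
follow. Can transfers make the stages of every convex MSP convex? If not, can
convex MSPs still be solved by a method like SDDP? The answers are no and yes.

\medskip
\noindent\textbf{Our results are the following.}

\medskip
\noindent\textbf{(A) A method which only needs a convex total cost.}
Like SDDP, DACT stores trial points, values and slopes, and shares them among
all nodes of a stage. It does not use them as lower bounds on the recourse
function, which they may fail to be. Each time a subproblem is solved, the
stage cost is linearized at every stored point, \emph{paired with the current
incoming state}, and added to the stored cut. Along the scenario tree these
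pieces add up to a valid quadratic cut for $\cF$. Under Assumptions
(H0)--(H2) of Section~\ref{sec:msp}, Theorem~\ref{main} shows that the lower
bounds are valid and that the optimality gap tends to zero almost surely. It
also bounds the expected number of iterations with gap above $\varepsilon$.
As for SDDP, this bound is exponential in $n$ and does not involve the number
of scenarios. If $\cF$ is strongly convex and the $f_t$ have Lipschitz
gradients, we prove a second bound, which is free of $n$ but doubly exponential
in $T$.

\medskip
\noindent\textbf{(B) A convex stochastic program with no convex stage costs.}
Proposition~\ref{twostage} gives a strongly convex two-stage program with two
state variables and a strictly concave recourse function. Its objective is not
the expected sum of any convex stage costs in the same variables.

\medskip
\noindent\textbf{(C) The exact price of convex stages in the deterministic
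case.}
For strongly convex problems with smooth coupling terms and no coupling
constraints, convex stage costs can be obtained by enlarging the state. Among
formulations whose state is an affine function of the past decisions,
$4n\min\{\kappa,T\}$ state variables always suffice. For $n\ge4$ this is optimal
up to an absolute constant (Theorem~\ref{state}). DACT solves the same problems
with $n$ state variables.

\medskip
The method closest to DACT is StoDCuP \cite{stodcup}, which also linearizes the
stage costs. It keeps the linearizations computed at past trial points and
needs convex stages. For static composite problems, bounds in terms of the
strong convexity constant of the whole objective appear in \cite{glm}. Our way
of counting iterations combines the covering arguments of \cite{lan,zs} with a
telescoping argument known from real-time dynamic programming \cite{efroni};
see \cite{leclere} for bounds on SDDP that are polynomial in the horizon. We do
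not claim that the exponents in (A) are optimal, and we report no numerical
experiments.

Section~\ref{sec:msp} states the assumptions and builds quadratic cuts for the
total cost. DACT is described in Section~\ref{sec:dact} and analyzed in
Section~\ref{sec:conv}. Results (B) and (C) are proved in
Section~\ref{sec:reform}. Section~\ref{sec:conc} lists open questions.

\subsection{Basic definitions and notation}

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ for the Euclidean
inner product, norm and distance, and $s_+=\max\{s,0\}$. For $\mu\ge0$, a
function $\Psi$ is $\mu$-convex on a convex set if
$\Psi-\frac\mu2\|\cdot\|^2$ is convex on that set. For policies we use the norm
$\|\bx\|^2=\E\sum_{t=1}^T\|x_t\|^2$. The second difference of $\Psi$ at $y$ in
direction $e$ is $\Delta^2\Psi(y;e)=\Psi(y+e)+\Psi(y-e)-2\Psi(y)$.

\section{Multistage stochastic programs with a convex total cost}\label{sec:msp}

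We use the following assumptions on the data of \eqref{pb}.

\medskip
\noindent(H0) The vector $\xi_1$ is deterministic. The vectors
$\xi_2,\ldots,\xi_T$ are independent, and each takes at most $M$ values.

\medskip
\noindent(H1) There are nonempty convex compact sets $\cX_t\subset\R^n$, with
$\cX_0=\{x_0\}$, and $r>0$ such that, for every $t$ and every value $\xi$ of
$\xi_t$:
\begin{itemize}
\item[(a)] $\{(u,a):u\in X_t(a,\xi)\}$ is a closed convex subset of
$\cX_t\times\R^n$;
\item[(b)] $X_t(a,\xi)\ne\emptyset$ whenever $\dist(a,\cX_{t-1})\le r$;
\item[(c)] $h_t(\cdot,\cdot,\xi):\R^{2n}\to\R$ is convex;
\item[(d)] $f_t(\cdot,\cdot,\xi):\R^{2n}\to\R$ is the sum of a continuously
differentiable function and a convex function.
\end{itemize}

Condition (b) is the usual strengthening of relatively complete recourse; see
\cite{glp,gw}. An oracle returns $f_t$ and a vector $f_t'$, the sum of the
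gradient of the first function in (d) and of a fixed choice of subgradient of
the second.

Let $D$ bound the diameters of the $\cX_t$. On the sets $\cX_t\times\cX_{t-1}$,
let $A$ bound $|f_t|$ and $|h_t|$, and let $G>0$ bound $\|f_t'\|$ and the
Lipschitz constants of $f_t$ and $h_t$. Finally, let $\Lambda$ satisfy
\begin{equation}\label{Lambda}
\dist(u,X_t(a',\xi))\le\Lambda\|a-a'\|
\quad\mbox{for all }a,a'\in\cX_{t-1},\ u\in X_t(a,\xi).
\end{equation}
One can take $\Lambda=D/r$. Indeed, extend the segment $[a,a']$ beyond $a'$ by
a length $r$, to a point $a''$, and take $u''\in X_t(a'',\xi)$. Then
$u+s(u''-u)\in X_t(a',\xi)$ for $s=\|a-a'\|/(r+\|a-a'\|)$.

A \emph{policy} is a sequence $\bx=(x_1,\ldots,x_T)$ in which $x_t$ is a
function of $\xi_1,\ldots,\xi_t$ with values in $\cX_t$. All policies start
from $x_0$. A policy is \emph{feasible} if it satisfies the constraints of
\eqref{pb}. Our convexity assumption is the following.

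\medskip
\noindent(H2) For a known $\mu\ge0$, one of these two conditions holds:
\begin{itemize}
\item[(a)] $\cF$ is $\mu$-convex on the set of all policies;
\item[(b)] $\cF$ is $\mu$-convex on the set of feasible policies, and every
$f_t(\cdot,\cdot,\xi)$ is differentiable with an $L$-Lipschitz gradient on
$\cX_t\times\cX_{t-1}$.
\end{itemize}

Set $\rho_t=0$ in case (a) and
$\rho_t=(6L+\mu)D\sum_{s=0}^{T-t}\Lambda^s$ in case (b). For $x\in\cX_t$ and
$a\in\cX_{t-1}$, define the convex quadratic function of $(u,b)$
\begin{equation}\label{q}
q_t(u,b;x,a,\xi)=f_t(x,a,\xi)+\langle f_t'(x,a,\xi),(u-x,b-a)\rangle
+\frac\mu2\|u-x\|^2-\rho_t\,\dist(x,X_t(a,\xi)).
\end{equation}
It need not lie below $f_t$. The next lemma shows that these functions give a
valid cut when they are added along any policy, feasible or not.

\begin{lemma}\label{cut}
Let (H0)--(H2) hold. For every feasible policy $\bu$ and every policy $\bx$,
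\[
\bq(\bu;\bx):=\E\sum_{t=1}^Tq_t(u_t,u_{t-1};x_t,x_{t-1},\xi_t)\le\cF(\bu).
\]
\end{lemma}

\begin{proof}
In case (a), $\mu$-convexity gives
$\cF(\bu)\ge\cF(\bx)+\cF'(\bx;\bu-\bx)+\frac\mu2\|\bu-\bx\|^2$, where
$\cF'(\bx;\cdot)$ is the directional derivative. By (H1)-(d), the derivative of
$f_t$ in a direction $e$ is at least $\langle f_t',e\rangle$. This proves the
claim.

In case (b), set $y_0=x_0$ and let $y_t$ be the projection of $x_t$ onto
$X_t(y_{t-1},\xi_t)$. The policy $\by$ is feasible, so the previous argument
gives $\bq(\bu;\by)\le\cF(\bu)$. Put $\eta_t=\|x_t-y_t\|$ and
$d_t=\dist(x_t,X_t(x_{t-1},\xi_t))$. By \eqref{Lambda},
$\eta_t\le d_t+\Lambda\eta_{t-1}$, and hence
\begin{equation}\label{eta}
(6L+\mu)D\sum_{t=1}^T\eta_t\le\sum_{t=1}^T\rho_td_t.
\end{equation}
For $w,z,z'\in\cX_t\times\cX_{t-1}$, the linearizations of $f_t$ at $z$ and at
$z'$ differ at $w$ by at most
\[
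\tfrac L2\|z-z'\|^2+L\|z-z'\|\,\|w-z\|\le3LD\|z-z'\|.
\]
Moreover, $\frac\mu2\|u_t-x_t\|^2\le\frac\mu2\|u_t-y_t\|^2+\mu D\eta_t$.
Therefore
\[
\bq(\bu;\bx)\le\bq(\bu;\by)
+\E\sum_{t=1}^T\big[3LD(\eta_t+\eta_{t-1})+\mu D\eta_t-\rho_td_t\big],
\]
and the last sum is nonpositive by \eqref{eta}.
\end{proof}

\section{DACT method}\label{sec:dact}

After iteration $k$, the method holds for each stage $t=1,\ldots,T$ the triples
$(x_t^i,\theta_{t+1}^i,\beta_{t+1}^i)$, $i=0,\ldots,k$, each made of a trial
point, a value and a slope. For an incoming state $a\in\cX_{t-1}$ and a value
$\xi$ of $\xi_t$, define
\begin{align}
\Gamma_t^k(u,b;a,\xi)&=\max_{0\le i\le k}\Big\{q_t(u,b;x_t^i,a,\xi)
+\theta_{t+1}^i+\langle\beta_{t+1}^i,u-x_t^i\rangle\Big\},\label{Gamma}\\
V_t^k(b;a,\xi)&=\min\big\{h_t(u,b,\xi)+\Gamma_t^k(u,b;a,\xi):
u\in X_t(b,\xi)\big\}.\label{V}
\end{align}
The incoming state appears twice. The vector $a$ is the point of linearization,
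and it is the same for all $i$. The vector $b$ is the parameter with respect to
which slopes are computed. By (H1), $V_t^k(\cdot\,;a,\xi)$ is convex, and it is
finite on the ball of center $a$ and radius $r$. It therefore has a subgradient
at $a$. We write
\[
v_t^k(a,\xi)=V_t^k(a;a,\xi),\qquad v_t^k(a)=\E\,v_t^k(a,\xi_t),\qquad
v_{T+1}^k=0.
\]
Let $\pi^k$ be the feasible policy which, at stage $t$, takes a solution of
\eqref{V} with $a=b=x_{t-1}$ and $\xi=\xi_t$. Solutions and subgradients are
selected by fixed deterministic rules.

\hr
\noindent DACT
\hr
\begin{itemize}
\item[0.] \textbf{Initialization.} Choose any $x_t^0\in\cX_t$,
$t=1,\ldots,T$. Set $k=0$ and go to Step 2.
\item[1.] \textbf{Forward pass.} Draw a scenario $(\xi_1^k,\ldots,\xi_T^k)$
from the law of $(\xi_1,\ldots,\xi_T)$, independently of the previous draws.
Let $x_0^k=x_0$, and let $x_1^k,\ldots,x_T^k$ be the decisions of $\pi^{k-1}$
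on this scenario.
\item[2.] \textbf{Backward pass.} Set $\theta_{T+1}^k=0$ and
$\beta_{T+1}^k=0$. For $t=T,\ldots,2$, put $a=x_{t-1}^k$, compute for each
value $\xi$ of $\xi_t$ a subgradient $\beta(\xi)$ of $V_t^k(\cdot\,;a,\xi)$ at
$a$, and set
\[
\theta_t^k=v_t^k(a),\qquad\beta_t^k=\E\,\beta(\xi_t).
\]
\item[3.] Set $\LB^k=v_1^k(x_0)$, increase $k$ by one, and go to Step 1.
\end{itemize}
\hr

\begin{rem}
All terms in \eqref{Gamma} have the same quadratic part $\frac\mu2\|u\|^2$. If
$h_t$ and the constraints are polyhedral, then \eqref{V} is a convex quadratic
program, and a linear program when $\mu=0$. The slope $\beta(\xi)$ is obtained
from its Lagrange multipliers. Setting up a subproblem takes $k+1$ oracle
calls, and $k+1$ projections under (H2)-(b). For $f_t=0$, $\mu=0$ and
$\rho_t=0$, DACT is SDDP.
\end{rem}

\begin{rem}
DACT is invariant under every transfer \eqref{transfer} with continuously
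differentiable $\varphi_t$, if $\mu$ and $\rho_t$ are kept. Indeed, by
induction, the transfer subtracts the value and the gradient of
$\E\varphi_{t+1}(\cdot,\xi_{t+1})$ at $x_t^i$ from $\theta_{t+1}^i$ and
$\beta_{t+1}^i$. It adds the same quantities to $q_t$. Thus \eqref{Gamma} only
changes by an affine function of $b$, the linearization of
$-\varphi_t(\cdot,\xi)$ at $a$. With corresponding selections, the trial points
and the bounds $\LB^k$ are unchanged. When a convexifying transfer exists, DACT
behaves as if it had been given that transfer.
\end{rem}

\section{Convergence and complexity analysis of DACT}\label{sec:conv}

We first show that $\LB^k$ is a lower bound. The proof associates with every
feasible policy a second policy which moves through the stored trial points.

\begin{prop}\label{valid}
Let (H0) and (H1) hold. For every run of DACT, every $k$, and every feasible
policy $\bu$, there is a policy $\bx$ such that
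\begin{equation}\label{shadow}
\LB^k\le\bq(\bu;\bx)+\E\sum_{t=1}^Th_t(u_t,u_{t-1},\xi_t).
\end{equation}
If (H2) also holds, then $\LB^k\le\phi_*$.
\end{prop}

\begin{proof}
The run is fixed, and expectations are taken over $(\xi_t)$ only. Put $i_0=k$.
For $t=1,\ldots,T$, let $i_t\le i_{t-1}$ be the smallest index attaining the
maximum in $\Gamma_t^{i_{t-1}}(u_t,u_{t-1};x_{t-1},\xi_t)$, and put
$x_t=x_t^{i_t}$. By induction, $i_t$ is a function of $\xi_1,\ldots,\xi_t$, so
$\bx$ is a policy. Define
\[
\ell_0=\LB^k,\qquad
\ell_t=\theta_{t+1}^{i_t}+\langle\beta_{t+1}^{i_t},u_t-x_t\rangle,\quad
t=1,\ldots,T,
\]
and note that $\ell_T=0$. Let $\E_{t-1}$ be the conditional expectation given
$\xi_1,\ldots,\xi_{t-1}$. We claim that
\begin{align*}
\ell_{t-1}&\le\E_{t-1}V_t^{i_{t-1}}(u_{t-1};x_{t-1},\xi_t)\\
&\le\E_{t-1}\big[h_t(u_t,u_{t-1},\xi_t)
+q_t(u_t,u_{t-1};x_t,x_{t-1},\xi_t)+\ell_t\big].
\end{align*}
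For $t=1$, the first inequality is an equality because $u_0=x_0$. For $t\ge2$,
it is the subgradient inequality for the pair
$(\theta_t^{i_{t-1}},\beta_t^{i_{t-1}})$, which was computed at $x_{t-1}$; here
we use that $\xi_t$ is independent of $(i_{t-1},u_{t-1})$. The second
inequality follows from $u_t\in X_t(u_{t-1},\xi_t)$ and from the choice of
$i_t$. Taking expectations and summing over $t$ gives \eqref{shadow}. Under
(H2), Lemma~\ref{cut} then gives $\LB^k\le\phi(\bu)$.
\end{proof}

The next three lemmas do not use the convexity of $\cF$.

\begin{lemma}\label{bounded}
Let (H0) and (H1) hold. There is a deterministic constant $B$ such that
$\|\beta_t^k\|\le B$ for all $t$ and $k$. With
\begin{equation}\label{const}
C=2G+B+\rho_1,\qquad R=2A+CD+\tfrac\mu2D^2,
\end{equation}
we have $|v_t^k(a,\xi)|\le(T-t+1)R$ for all $a\in\cX_{t-1}$.
\end{lemma}

\begin{proof}
We use backward induction on $t$. Suppose that the pairs
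$(\theta_{t+1}^i,\beta_{t+1}^i)$ are bounded uniformly over $i$ and over all
runs, which is true for $t=T$. By (H1), $|V_t^k(\cdot\,;a,\xi)|$ is then
bounded on the ball of center $a$ and radius $r$ by a constant $K_t$ that does
not depend on $k$, $a$, $\xi$ or the run. Hence $|\theta_t^k|\le K_t$ and
$\|\beta_t^k\|\le2K_t/r$. This gives $B$. Next, \eqref{q}, \eqref{Gamma} and
\e{}qref{V} give $|v_t^k(a,\xi)|\le R+\max_i|\theta_{t+1}^i|$, and the last claim
follows by another backward induction.
\end{proof}

Say that $N$ \emph{classes suffice at scale} $\delta>0$ if, for every run and
every stage $t$, the iterations $k\ge1$ can be split into at most $N$ classes
such that $\|x_t^k-x_t^l\|\le\delta$ whenever $k$ and $l$ are in the same
class. Define the gap $\gamma^k=\phi(\pi^k)-\LB^k$.

\begin{lemma}\label{count}
Let (H0) and (H1) hold. If $N$ classes suffice at scale $\delta$, then
\[
\E\sum_{k\ge0}(\gamma^k-TC\delta)_+\le4RT^2N.
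\]
\end{lemma}

\begin{proof}
Let $k\ge1$, and write $c_t^k=(f_t+h_t)(x_t^k,x_{t-1}^k,\xi_t^k)$. Since
$x_t^k$ is feasible, the distance from $x_t^i$ to $X_t(x_{t-1}^k,\xi_t^k)$ is at
most $\|x_t^k-x_t^i\|$. Keeping only the $i$-th term of the maximum in
\eqref{Gamma}, we get
\[
v_t^{k-1}(x_{t-1}^k,\xi_t^k)\ge c_t^k+\theta_{t+1}^i-C\|x_t^k-x_t^i\|
\quad\mbox{for every }i<k.
\]
The models increase with $k$, so
$\theta_{t+1}^k=v_{t+1}^k(x_t^k)\ge v_{t+1}^{k-1}(x_t^k)$. It follows that
\[
c_t^k\le v_t^{k-1}(x_{t-1}^k,\xi_t^k)-v_{t+1}^{k-1}(x_t^k)+w_t^k,\qquad
w_t^k:=\min_{i<k}\big\{\theta_{t+1}^k-\theta_{t+1}^i+C\|x_t^k-x_t^i\|\big\}.
\]
Sum over $t$ and apply the conditional expectation $\E^{k-1}$ given the first
$k-1$ scenarios. By (H0), the terms $v_t^{k-1}$ telescope to $\LB^{k-1}$. Hence
$\gamma^{k-1}\le\E^{k-1}\sum_tw_t^k$, and
\begin{equation}\label{gapw}
(\gamma^{k-1}-TC\delta)_+\le\E^{k-1}\sum_{t=1}^T(w_t^k-C\delta)_+.
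\end{equation}

Now fix a run, a stage $t$ and a class. By Lemma~\ref{bounded}, all values
$\theta_{t+1}^i$ lie in an interval of length $2(T-1)R$. The first iteration of
the class thus has $w_t^k\le2(T-1)R+CD$. Every later one has
\[
(w_t^k-C\delta)_+\le\Big(\theta_{t+1}^k-\max\{\theta_{t+1}^i:
i<k,\ i\mbox{ in the class}\}\Big)_+.
\]
The right-hand sides are the increments of a running maximum, so their sum is
at most $2(T-1)R$. Since $CD\le R$, we obtain
$\sum_{k\ge1}(w_t^k-C\delta)_+\le4TRN$. Summing \eqref{gapw} over $k$ and taking
expectations ends the proof.
\end{proof}

\begin{lemma}\label{classes}
Let (H0) and (H1) hold.
\begin{itemize}
\item[a)] At every scale $\delta>0$, $(1+4D/\delta)^n$ classes suffice.
\item[b)] Suppose that $\mu>0$ and that the $f_t$ have $L$-Lipschitz gradients
on $\cX_t\times\cX_{t-1}$. At every scale $\delta\le1$,
$C_2M^{T-1}\delta^{2-2^{T+1}}$ classes suffice, where $C_2$ depends only on
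$T,A,B,D,G,L,\Lambda,\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By comparison of volumes, a maximal $(\delta/2)$-separated subset of $\cX_t$
has at most $(1+4D/\delta)^n$ points. Assign each trial point to a nearest one.

b) Fix $t$ and $\xi$, and put
$\Phi^k(u,a)=h_t(u,a,\xi)+\Gamma_t^{k-1}(u,a;a,\xi)$. This function is
nondecreasing in $k$ and $\mu$-convex in $u$. On $\cX_t\times\cX_{t-1}$, it is
Lipschitz in each argument with constant $C_0=2G+B+(L+\mu)D+\rho_1\Lambda$.

Consider two iterations $k<l$ with $\xi_t^k=\xi_t^l=\xi$. Let $(a,x,v)$ and
$(a',x',v')$ be their incoming states, solutions and optimal values at stage
$t$ of the forward pass. By \eqref{Lambda}, some $y\in X_t(a,\xi)$ satisfies
$\|y-x'\|\le\Lambda\|a-a'\|$. Then
\[
v+\tfrac\mu2\|y-x\|^2\le\Phi^k(y,a)\le\Phi^l(y,a)\le v'+C_0(1+\Lambda)\|a-a'\|.
\]
Since $\|x-x'\|^2\le2\|y-x\|^2+2\Lambda^2D\|a-a'\|$, there is a constant
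$C_1\ge1$ such that
\begin{equation}\label{holder}
\|x-x'\|^2\le C_1\big(|v-v'|+\|a-a'\|\big).
\end{equation}

Put $\delta_T=\delta$ and $\delta_{t-1}=\delta_t^2/(2C_1)$. For each $t$, split
$[-TR,TR]$ into intervals of length at most $\delta_{t-1}$. Place two
iterations in the same class if they have the same scenario and if, for every
$t$, their stage $t$ optimal values lie in the same interval. For two such
iterations, \eqref{holder} and induction on $t$ give
$\|x_t^k-x_t^l\|\le\delta_t\le\delta$. The number of classes is at most
$M^{T-1}\prod_{t=1}^T(1+2TR/\delta_{t-1})$. The claim follows from
$\delta_{t-1}=2C_1(\delta/(2C_1))^{2^{T-t+1}}$.
\end{proof}

\begin{theorem}[Convergence and complexity of DACT]\label{main}
Let (H0), (H1) and (H2) hold, and let $C$ and $R$ be given by \eqref{const}.
\begin{itemize}
\item[(i)] For every $k$, $\LB^k\le\LB^{k+1}\le\phi_*\le\phi(\pi^k)$.
\item[(ii)] Almost surely, both $\LB^k$ and $\phi(\pi^k)$ converge to $\phi_*$,
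and every accumulation point of $(\pi^k)$ is an optimal policy.
\item[(iii)] For $\varepsilon>0$, the expected number of indices $k$ with
$\phi(\pi^k)-\LB^k>\varepsilon$ is at most
\[
\frac{8RT^2}{\varepsilon}\Big(1+\frac{8CDT}{\varepsilon}\Big)^n.
\]
\item[(iv)] If moreover $\mu>0$ and the $f_t$ have $L$-Lipschitz gradients on
$\cX_t\times\cX_{t-1}$, then for $\varepsilon\le2CT$ this expected number is
also at most $C_3M^{T-1}\varepsilon^{1-2^{T+1}}$, where $C_3$ depends only on
$T,A,B,D,G,L,\Lambda,\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Item (i) follows from the monotonicity of the models, from
Proposition~\ref{valid}, and from the feasibility of $\pi^k$.

By Lemmas~\ref{count} and \ref{classes}, the series
$\sum_k(\gamma^k-TC\delta)_+$ is almost surely finite for every rational
$\delta>0$. Hence $\gamma^k\to0$ almost surely. The feasible policies form a
compact set on which $\phi$ is continuous, and (ii) follows.

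Take $\delta=\varepsilon/(2CT)$. Each index with $\gamma^k>\varepsilon$
contributes more than $\varepsilon/2$ to the series. The expected number of
such indices is thus at most $8RT^2N/\varepsilon$, and the two values of $N$ in
Lemma~\ref{classes} give (iii) and (iv).
\end{proof}

\begin{rem}
Like the Lipschitz constants in the analysis of SDDP, $B$ and $\rho_1$ can grow
exponentially with $T$. If $X_t$ and $h_t$ do not depend on $x_{t-1}$ and
(H2)-(a) holds, one can take $B=G$ and $\rho_1=0$. The bound in (iii) is then
polynomial in $T$ for fixed $n$.
\end{rem}

\begin{rem}
Let $\bu^*$ be an optimal policy, and put
$\zeta=\sup_{\bx}\bq(\bu^*;\bx)-\cF(\bu^*)\ge0$. Convexity was used only to
obtain $\zeta=0$. For any problem satisfying (H0) and (H1), the same proofs
give $\LB^k\le\phi_*+\zeta$ and, almost surely,
$\limsup_k\phi(\pi^k)\le\phi_*+\zeta$.
\end{rem}

\section{Reformulations with convex stage costs}\label{sec:reform}

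We now ask whether the problems solved by DACT could have been rewritten with
convex stage costs and passed to SDDP or DASC.

\subsection{Stochastic problems}

Let $x$ range over the unit disc of $\R^2$, let $y\in[-1,1]$, and let $\xi_2$
be uniform on $\{1,2\}$. Take $h_1=h_2=0$ and
\begin{equation}\label{example}
f_1(x)=\tfrac78\|x\|^2,\quad f_2(y,x,i)=y\,x^\top A_ix+9y^2,\quad
A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
This example exploits the gap in the matrix cube relaxation of Ben-Tal and
Nemirovski \cite{bn}.

\begin{prop}\label{twostage}
Problem \eqref{example} satisfies (H2)-(a) with $\mu=1/12$, and its recourse
function is $-\|x\|^4/72$. There are no convex functions $g_1$ and
$g_2(\cdot,\cdot,i)$, $i=1,2$, such that
\[
\cF(x,y_1,y_2)=g_1(x)+\tfrac12g_2(y_1,x,1)+\tfrac12g_2(y_2,x,2)
\quad\mbox{for all policies }(x,y_1,y_2).
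\]
\end{prop}

\begin{proof}
The second derivative of $\cF$ in direction $(e,k_1,k_2)$ is
\[
\tfrac74\|e\|^2+e^\top(y_1A_1+y_2A_2)e
+\tfrac12\sum_{i=1}^2\big(4k_i\,x^\top A_ie+18k_i^2\big).
\]
The matrix $y_1A_1+y_2A_2$ has norm at most $\sqrt2$, and
$4|k_i|\|e\|\le\frac14\|e\|^2+16k_i^2$. The second derivative is therefore at
least $(\frac32-\sqrt2)\|e\|^2+k_1^2+k_2^2$, and
$\frac32-\sqrt2>\frac1{12}$. Minimizing over $y$ gives the recourse function
$-\frac1{72}\sum_i(x^\top A_ix)^2=-\|x\|^4/72$.

Suppose that $g_1$ and $g_2$ exist. Then $P_i=g_2(y,\cdot,i)-f_2(y,\cdot,i)$
does not depend on $y$. The functions $P_i(x)\pm x^\top A_ix$ and
$f_1-\frac12(P_1+P_2)$ are convex. Convolution with a smooth probability
density of small support preserves these properties near $0$, so we may assume
that the $P_i$ are smooth there. Testing $\nabla^2P_i(0)\succeq\pm2A_i$ on the
two eigenvectors of $A_i$ gives $\mathrm{tr}\,\nabla^2P_i(0)\ge4$. The Hessian
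of $f_1-\frac12(P_1+P_2)$ at $0$ then has trace at most $\frac72-4<0$, a
contradiction.
\end{proof}

Here the state $x$ is already the whole history of decisions. Adding past
decisions to the state cannot help.

\subsection{Deterministic problems}

Consider a $\mu$-convex function
\begin{equation}\label{chain}
F(x_1,\ldots,x_T)=\sum_{t=1}^T\omega_t(x_t)+\sum_{t=2}^T\psi_t(x_{t-1},x_t)
\end{equation}
on a product of convex sets $\cX_t\subset\R^n$. The $\omega_t$ are convex,
real-valued and possibly nonsmooth. The $\psi_t$ have $L$-Lipschitz gradients.
We assume that $0<\mu\le L$ and put $\kappa=L/\mu$.

A \emph{convex formulation of $F$ with $d$ state variables} consists of states
$s_t\in\R^d$, where $s_0=0$ and $s_t$ is an affine function of
$(x_t,s_{t-1})$, and of convex functions $g_t$, such that
$F=\sum_{t=1}^Tg_t(x_t,s_{t-1})$ on $\prod_t\cX_t$. Transfers correspond to
$s_t=x_t$. Lags and moving averages of past decisions are also covered.

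\begin{theorem}[State dimension of convex formulations]\label{state}
\leavevmode
\begin{itemize}
\item[(i)] Every function \eqref{chain} has a convex formulation with at most
$4n\min\{\kappa,T\}$ state variables.
\item[(ii)] There are absolute constants $c_1,c_2>0$ with the following
property. For all $n\ge4$, $T\ge c_1$ and $\kappa\ge c_1$, there is a function
\eqref{chain}, with every $\cX_t$ equal to the unit ball, all of whose convex
formulations have at least $c_2\,n\min\{\kappa,T\}$ state variables.
\end{itemize}
\end{theorem}

The functions in (ii) have smooth $\psi_t$ and satisfy (H0)--(H2), so
Theorem~\ref{main} applies to them with $n$ state variables.

\begin{proof}[Proof of Theorem~\ref{state}-(i)]
Storing all decisions uses at most $nT$ state variables. It remains to obtain
$4n\kappa$. Let $w=\lceil4\kappa\rceil$, and set $x_t=0$ for $t\notin[1,T]$.
For $j=1,\ldots,T+w-1$, let $I_j=\{j-w+1,\ldots,j\}\cap[1,T]$, and let $F_{I_j}$
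be the sum of the terms of \eqref{chain} that involve only stages of $I_j$.

Fixing the variables outside $I_j$ turns $F$ into a $\mu$-convex function. Up
to a constant, this function is $F_{I_j}$ plus at most two boundary terms. One
depends only on $x_{j-w+1}$, the other only on $x_j$, and both have
$L$-Lipschitz gradients. Hence
\[
G_j=F_{I_j}-\frac\mu2\sum_{t\in I_j}\|x_t\|^2
+\frac L2\big(\|x_{j-w+1}\|^2+\|x_j\|^2\big)
\]
is convex. So is $H_t=\psi_t+\frac L2(\|x_{t-1}\|^2+\|x_t\|^2)$. Each $\omega_t$
occurs in $w$ of the $F_{I_j}$, and each $\psi_t$ in $w-1$ of them. Therefore
\[
wF=\sum_jG_j+\sum_{t=2}^TH_t+\sum_{t=1}^T\frac{\alpha_t}2\|x_t\|^2,\qquad
\alpha_t\ge w\mu-4L\ge0.
\]
Every term is convex and involves at most $w$ consecutive stages. Charge it to
the last of these stages, and take the last $w-1\le4\kappa$ decisions as the
state.
\end{proof}

For the lower bound, we build a problem that is flat on five parallelograms.
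On each of them it determines a transfer up to a small error, and these five
transfers are incompatible.

Index the coordinates $x(j)$ of $\R^5$ by $j\in\mathbb Z_5$, and let
$\HH\simeq\R^4$ be the subspace where they sum to zero. Let $\sigma$ be the
shift $(\sigma x)(j)=x(j-1)$. Let $\Pi\subset\HH$ be the convex hull of the ten
points
\[
p_j=\sigma^j(1,1,-1,0,-1),\qquad p_j'=\sigma^j(1,-2,1,0,0),\qquad
j\in\mathbb Z_5.
\]
Each point has two coordinates equal to $1$ and three nonpositive ones, and
each pair of positions occurs once. One checks that
$p_j+p_j'=p_{j-1}+p_{j-2}'$. Thus the face $S_j=\{x\in\Pi:x(j)=1\}$ is a
parallelogram. We write its vertices as
\begin{equation}\label{vertices}
\{z_j\pm e_j\}=\{p_j,p_j'\},\qquad\{z_j\pm e_j'\}=\{p_{j-1},p_{j-2}'\},
\end{equation}
where $z_j$ is its center and
\[
e_j=\tfrac12\sigma^j(0,3,-2,0,-1),\qquad e_j'=\tfrac12\sigma^j(0,-1,0,-2,3),
\qquad\|e_j\|^2=\|e_j'\|^2=\tfrac72.
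\]
Two different parallelograms meet in exactly one vertex.

The planes $Y_j=\mathrm{span}\{e_j,e_j'\}$ satisfy $Y_i\cap Y_j=\{0\}$ for
$i\ne j$. By symmetry, it suffices to check two pairs, using that $x(j)=0$ on
$Y_j$. A vector of $Y_0\cap Y_1$ must be a multiple of both $(0,0,1,3,-4)$ and
$(0,0,4,-3,-1)$. A vector of $Y_0\cap Y_2$ must be a multiple of both
$(0,-1,0,-2,3)$ and $(0,-1,0,3,-2)$. In both cases it is zero.

\begin{lemma}\label{gadget}
There exist $K>0$, a convex function $\omega:\HH\to\R$, a smooth function
$\psi:\HH^2\to\R$ with Lipschitz gradient, and functions $\varphi_j:\HH\to\R$,
$j\in\mathbb Z_5$, such that:
\begin{itemize}
\item[a)] $\varphi_j(z_j\pm e_j)=-1$ and $\varphi_j(z_j\pm e_j')=1$;
\item[b)] $\omega(x)=0$ and $\psi(x,y)=\varphi_j(y)-\varphi_j(x)+K\|y-x\|^2$ for
all $x,y\in S_j$;
\item[c)] for every $T\ge2$, the following function is convex on $\HH^T$:
\[
F^0=K\|x_1\|^2+\sum_{t=1}^T\omega(x_t)+\sum_{t=2}^T\psi(x_{t-1},x_t)+K\|x_T\|^2.
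\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction of $\psi$.} Choose smooth compactly supported $\varphi_j$
that satisfy a) and are constant near each vertex of $S_j$. For $i\ne j$, the
sets $S_i\times S_i$ and $S_j\times S_j$ meet in one point. Near that point,
both $\varphi_i(y)-\varphi_i(x)$ and $\varphi_j(y)-\varphi_j(x)$ vanish. Using a
cutoff function, we thus obtain open sets $U_j\supset S_j$ and a smooth
compactly supported $\psi_0$ such that
\[
\psi_0(x,y)=\varphi_j(y)-\varphi_j(x)\quad\mbox{on }U_j\times U_j.
\]
Let $L_0$ bound the norms of the Hessians of $\psi_0$ and of the $\varphi_j$.

Add a sixth label $\infty$, with $Y_\infty=\{0\}$ and $\varphi_\infty=0$. If
$Y_i\cap Y_j=\{0\}$, the quadratic form in brackets below is positive definite.
We can therefore fix $K\ge L_0$ such that, for all such pairs of labels,
\begin{equation}\label{transv}
K\big[2\|u'-u\|^2+\dist(u,Y_i)^2+\dist(u',Y_j)^2\big]
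\ge2L_0\big(\|u\|^2+\|u'\|^2\big),\qquad u,u'\in\HH.
\end{equation}
Put $\psi(x,y)=\psi_0(x,y)+K\|y-x\|^2$.

\emph{Construction of $\omega$.} For $\lambda>0$, let $\omega$ be the maximum
of the six convex functions
\[
W_j(x)=K\dist(x-z_j,Y_j)^2-\lambda(1-x(j)),\qquad
W_\infty(x)=K(\|x\|^2-7)+2\lambda\,\dist(x,\Pi).
\]
For large $\lambda$, all six are nonpositive at the ten points, hence on $\Pi$.
Since $W_j=0$ on $S_j$, b) holds.

The continuous function $1-x(j)+2\dist(x,\Pi)$ is at least $\dist(x,\Pi)$ and
vanishes only on $S_j$. Outside $U_j$, it is therefore at least $c(1+\|x\|)$
for some $c>0$. There we have
\[
W_j(x)-W_\infty(x)\le K\big(\|x-z_j\|^2-\|x\|^2+7\big)-\lambda c(1+\|x\|).
\]
The first term on the right is affine in $x$. We fix $\lambda$ so large that
$W_j<W_\infty$ outside $U_j$ for every $j\in\mathbb Z_5$.

\emph{Convexity.} Fix a point $\bar x\in\HH^T$. Near $\bar x$, $F^0$ is the
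maximum of finitely many functions, each obtained by replacing every
$\omega(x_t)$ by a piece $W_{j_t}(x_t)$ that is active at $\bar x_t$. It is
enough to show that each of them is convex near $\bar x$. By the choice of
$\lambda$, we may assume that $x_t\in U_{j_t}$ whenever $j_t\ne\infty$.

Discard the convex terms $2\lambda\,\dist(x_t,\Pi)$. What remains is smooth,
and its second derivative in direction $(u_1,\ldots,u_T)$ is at least
$2K\|u_1\|^2+2K\|u_T\|^2+\sum_{t=2}^TZ_t$, where
\[
Z_t=\nabla^2\psi_0(x_{t-1},x_t)[(u_{t-1},u_t)]
+K\big[2\|u_t-u_{t-1}\|^2+\dist(u_{t-1},Y_{j_{t-1}})^2+\dist(u_t,Y_{j_t})^2\big].
\]
Here $\nabla^2\Psi(x)[u]$ denotes the value of the Hessian form at $u$. Put
$\eta_t=\nabla^2\varphi_{j_t}(x_t)[u_t]$. We claim that
$Z_t\ge\eta_t-\eta_{t-1}$. If $j_{t-1}=j_t\ne\infty$, the first term of $Z_t$
equals $\eta_t-\eta_{t-1}$. In all other cases
$Y_{j_{t-1}}\cap Y_{j_t}=\{0\}$, and the claim follows from \eqref{transv}. The
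second derivative is thus at least
$2K\|u_1\|^2+2K\|u_T\|^2+\eta_T-\eta_1\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{state}-(ii)]
\emph{Step 1: the instance.} Let $L$ be a Lipschitz constant of $\nabla\psi$,
and put $\mu=L/\kappa$ and $\nu=\lfloor n/4\rfloor$. Write $\R^n$ as the
orthogonal sum of $\nu$ copies of $\HH$ and of a remainder. Let $F$ be the sum
of $\frac\mu2\sum_t\|x_t\|^2$ and of one function $F^0$ for each copy. By
Lemma~\ref{gadget}, $F$ is $\mu$-convex and of form \eqref{chain}. Define
\[
\ell=\lceil14K\rceil,\qquad
J=\Big\lfloor\frac{\min\{T,1/(2\mu)\}-1}{\ell}\Big\rfloor-1,\qquad\tau=J\ell+1.
\]
Then $\tau+\ell\le T$ and $\mu(\tau+\ell)\le\frac12$. We will show that every
convex formulation has $d\ge\nu J-n$. This gives the result for $c_1$ large,
because $\nu\ge n/7$ and $\ell$, $L$ are absolute constants. Suppose then that
$d+n<\nu J$. We take $\cX_t=\R^n$ until Step 5.

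\emph{Step 2: the transfer at stage $\tau$.} Write $\bx=(x_1,\ldots,x_\tau)$
and $\by=(x_{\tau+1},\ldots,x_T)$. Split $F=F_1(\bx)+F_2(x_\tau,\by)$, where
$F_1$ gathers the terms of \eqref{chain} with $t\le\tau$. The convex formulation
gives a second splitting $F=G_1(\bx)+G_2(s_\tau,\by)$, in which both terms are
convex in $(\bx,\by)$. Put
\[
P(\bx)=G_1(\bx)-F_1(\bx)=F_2(x_\tau,0)-G_2(s_\tau,0).
\]
Then $F_1+P$ and $F_2-P$ are convex. Moreover, $P$ depends only on
$(x_\tau,s_\tau)$. It is therefore invariant under the translations of some
subspace $\mathcal N\subset\R^{n\tau}$ of codimension $\nu J-1$.

\emph{Step 3: test points.} Split the stages $1,\ldots,\tau-1$ into $J$
consecutive blocks of length $\ell$. A copy of $\HH$ and a block define a
\emph{group} of coordinates of $\bx$. Order the $\nu J$ groups by copy first and
by time next. Adding their coordinate subspaces to $\mathcal N$, one at a time,
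can raise the dimension at most $\nu J-1$ times. Hence the subspace of some
group is contained in the sum of $\mathcal N$ and of the subspaces of the
earlier groups.

Select such a group, and let $\{s,\ldots,s+\ell-1\}$ be its block. Define the
profile
\[
\chi_t=\min\big\{1,\ (t-s)_+/\ell,\ (\tau+\ell-t)_+/\ell\big\}.
\]
It vanishes for $t\le s$ and for $t\ge\tau+\ell$, and it equals $1$ for
$s+\ell\le t\le\tau$. For $z\in\HH$, let $\chi z\in\R^{n\tau}$ be the vector
equal to $\chi_tz$ in the selected copy at stage $t$, and to zero elsewhere.

For each $j\in\mathbb Z_5$, there is $\bk_j\in\mathcal N$ which equals
$(1-\chi_t)z_j$ on the selected group and vanishes outside this group and the
earlier ones. In the selected copy, $\chi z_j+\bk_j$ is then equal to $z_j$ at
all stages $s,\ldots,\tau$. Let $\by_j$ and $\by_j'$ have the components $z_j$
and $\chi_te_j'$, respectively, in the selected copy at the stages $t>\tau$,
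and zero elsewhere. Regarding $F_2$ as a function of $(\bx,\by)$, define
\begin{equation}\label{Sigma}
\Sigma=\sum_{j\in\mathbb Z_5}\Big[\Delta^2F_1(\chi z_j+\bk_j;\chi e_j)
+\Delta^2F_2\big((\chi z_j,\by_j);(\chi e_j',\by_j')\big)\Big].
\end{equation}

\emph{Step 4: the contradiction.} The convexity of $F_1+P$ and $F_2-P$, and the
invariance of $P$, give
\[
\Sigma\ge\sum_{j\in\mathbb Z_5}
\big[\Delta^2P(\chi z_j;\chi e_j')-\Delta^2P(\chi z_j;\chi e_j)\big]=0.
\]
The last sum vanishes because, by \eqref{vertices}, the points $z_j\pm e_j$
enumerate the ten vertices once, and so do the points $z_j\pm e_j'$.

We now compute $\Sigma$ directly. In the $j$-th bracket of \eqref{Sigma}, every
term $\omega$ or $\psi$ that varies has its arguments in $S_j$, so
Lemma~\ref{gadget}-b) applies. The terms $\omega$ contribute zero. So do
$K\|x_1\|^2$ and $K\|x_T\|^2$, since $\chi_1=\chi_T=0$. The terms
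$\varphi_j(x_t)-\varphi_j(x_{t-1})$ telescope and contribute
\[
\Delta^2\varphi_j(z_j;e_j)-\Delta^2\varphi_j(z_j;e_j')=-4.
\]
The terms $K\|x_t-x_{t-1}\|^2$ contribute
$2K(\|e_j\|^2+\|e_j'\|^2)/\ell=14K/\ell\le1$. The terms $\frac\mu2\|x_t\|^2$
contribute at most $\frac72\mu(\tau+\ell)\le\frac74$. Hence $\Sigma<0$, a
contradiction.

\emph{Step 5: bounded sets.} The proof of $\Sigma\ge0$ only uses that
$\bk_j\in\mathcal N$, and it involves finitely many points. The inequality
$\Sigma<0$ is stable under small changes of the $\bk_j$. Thus, if the $\bk_j$
yield a contradiction for $\mathcal N$, their orthogonal projections yield one
for every nearby subspace. The subspaces of codimension $\nu J-1$ form a compact
set. Consequently, there is a radius $\bar R$ such that, for every $\mathcal N$,
the contradiction can be obtained with points satisfying $\|x_t\|\le\bar R$ for
all $t$. The lower bound therefore holds when the $\cX_t$ are balls of radius
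$\bar R$. Replacing $F$ by $F(\bar R\,\cdot)/\bar R^2$ preserves $\mu$ and $L$
and gives unit balls.
\end{proof}

\section{Conclusion and extensions}\label{sec:conc}

Under (H0)--(H2), dual dynamic programming can be carried out with convex
subproblems and valid lower bounds as soon as the total cost is convex. This
class of problems is strictly larger than the class with convex stages, even
after transfers. For the deterministic problems \eqref{chain} with $n\ge4$,
restoring convex stages with an affine state takes of the order of
$n\min\{\kappa,T\}$ state variables in the worst case.

Three questions remain open.
\begin{itemize}
\item[(A)] The results of Section~\ref{sec:reform} keep the decision variables
of the problem. How small can the state be if new decision variables are
allowed to enter it?
\item[(B)] Theorem~\ref{state}-(ii) uses $n\ge4$ and nonsmooth functions
$\omega_t$. What is the answer for $n=2,3$, or when the $\omega_t$ also have
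$L$-Lipschitz gradients?
\item[(C)] Lemma~\ref{cut} relies on the linearity of the expectation. Does
DACT extend to nested risk measures when only the risk of the total cost is
convex?
\end{itemize}

\end{document}
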